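\documentclass[11pt]{article}

\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{algpseudocode}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{\bf The Approximation Threshold for Learning\\ RNA Energy Parameters From Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We study the problem of choosing the $k$ parameters of a linear RNA energy model so that as many as possible of $n$ observed structures have minimum free energy. Chitsaz and Aminisharifabad proved that its geometric form, Maximal Compatible Subset, is NP-hard when $k$ is unbounded. We show that the problem admits almost no approximation. Ratio $O(n/\log n)$ is achievable in polynomial time, whereas ratio $O(n/(\log n)^{1+\varepsilon})$ is not, for any $\varepsilon>0$, under the randomized Satisfiability Hypothesis. In terms of the dimension, ratio $\lceil n^{1-t/k}\rceil$ is achievable in polynomial time for every constant $t$, whereas for an absolute constant $c>0$, ratio $n^{1-1/k^c}$ is not achievable even in time $f(k)$ times a polynomial, unless $\mathrm{FPT}=\mathrm{W}[1]$. Both lower bounds hold for explicit sequence-structure pairs in the base pair counting model with $k$ pair types, whether or not energy ties between feature vectors are allowed.
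\end{abstract}

\section{Introduction}
The secondary structure of an RNA is usually predicted by minimizing a free energy that is linear in a vector of structural features. The features range from counts of base pairs \cite{Nus78} to the loops and stacks of the Turner model \cite{MatTur99} and much larger sets whose weights are trained on known structures \cite{Zakov11}. A basic measure of such a model is the number of known structures that a single choice of weights can explain.

Forouzmand and Chitsaz \cite{Forouzmand13} called the parameters \emph{learnable} if all the structures can be explained at once, and related this property to the Newton polytope of a sequence. Chitsaz and Aminisharifabad \cite{Chitsaz13} characterized the training sets for which it holds, which they called \emph{compatible}. They proved that finding a largest compatible subcollection of $n$ given polytopes in $\R^k$, the problem MCS, is NP-hard, and they used a greedy heuristic instead. Their reduction concerns exact solutions, uses unbounded dimension, and does not realize its polytopes by sequences. They asked for the complexity of MCS, especially in constant dimension.

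More is known from work on related problems. When each polytope imposes one linear relation on the parameters, MCS is a maximum feasible subsystem problem. For equations, that problem is NP-hard to approximate within $n^\varepsilon$ for some $\varepsilon>0$ \cite{Amaldi95}. Exact maximum feasible subsystem and maximum consensus problems are polynomial in fixed dimension and W[1]-hard in the dimension \cite{Giannopoulos09,Chin18}; see \cite{Munteanu26} for recent conditional bounds on the exponent. General polytopes also encode \textsc{Independent Set} directly (Section \ref{sec:systems}). Hence MCS inherits hardness of ratio $n^{1-\varepsilon}$ if $\mathrm{P}\neq\mathrm{NP}$ \cite{Zuckerman07}, and of ratio $n/2^{(\log n)^{3/4+\varepsilon}}$ if NP has no randomized quasi-polynomial algorithms \cite{Khot06}. That encoding spends a dimension on each polytope, so it says nothing about models with few features and many examples.

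In this paper, we strengthen the hardness theorem of \cite{Chitsaz13} in three ways. First, we rule out polynomial-time ratio $O(n/(\log n)^{1+\varepsilon})$ under the randomized Satisfiability Hypothesis (Theorem \ref{thm:poly}). A simple algorithm has ratio $O(n/\log n)$, so the exponent of the logarithm is sharp. Under the same hypothesis, MCS is therefore strictly harder to approximate than \textsc{Independent Set}, which has ratio $O(n(\log\log n)^2/(\log n)^3)$ \cite{Feige04}. Second, we prove by a deterministic reduction that ratio $n^{1-1/k^c}$ is W[1]-hard in the dimension (Theorem \ref{thm:fpt}). Up to the value of the constant $c$, this matches the same algorithm, which also solves MCS exactly in polynomial time for constant $k$ (Theorem \ref{thm:alg}). Third, we realize all the hard instances by sequences and secondary structures (Theorem \ref{thm:rna}). The algorithm uses standard techniques; our contribution is the lower bounds. Neither of them uses the PCP theorem.

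\section{Methods}

\subsection{Preliminaries}
We use the notation of \cite{Chitsaz13}. A structure $s$ in the ensemble $\mathcal{E}(x)$ of a sequence $x$ has a feature vector $c(x,s)\in\mathbb{Z}^k$ and energy $\langle c(x,s),\h\rangle$, where $\h\in\R^k$ is the parameter vector. A sequence $x$ with observed structure $y$ has the translated Newton polytope
\begin{equation}
\mathcal{N}_y(x):=\conv\{c(x,s)-c(x,y)\ |\ s\in\mathcal{E}(x)\}.
\end{equation}
For a polytope $\cP$ containing the origin, define the cone
\begin{equation}
H(\cP):=\{\h\in\R^k\ |\ \langle v,\h\rangle\geq0\ \text{ for all } v\in\cP\}.
\end{equation}
Then $y$ has minimum energy under $\h$ iff $\h\in H(\mathcal{N}_y(x))$. We write $[b]=\{0,\ldots,b-1\}$, and $\log$ has base two.

We use two complexity assumptions. The first, $\mathrm{FPT}\neq\mathrm{W}[1]$, says that the existence of a $\kappa$-clique in a $q$-vertex graph cannot be decided in time $f(\kappa)q^{O(1)}$ for any computable $f$. The second is the randomized form of the Satisfiability Hypothesis of Stearns and Hunt \cite{Stearns90}. By \cite[Theorem 7.1]{MIT26}, it is equivalent to the following statement: for no $\alpha<1$ can \textsc{3-Sat} with $r$ variables be decided with bounded error in time $2^{O(r^\alpha)}$. It is consistent with the recent algorithms that refute the Exponential Time Hypothesis; see \cite{MIT26}.

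\subsection{Compatible training set}
A collection $B$ of polytopes containing the origin is \emph{compatible} if $0\in\partial\conv\bigcup_{\cP\in B}\cP$. By the supporting hyperplane argument of \cite[Theorem 1]{Chitsaz13}, this holds iff the cones $H(\cP)$, $\cP\in B$, share a nonzero vector. We call $B$ \emph{strictly compatible} if $0$ is a vertex of that convex hull. This is the condition tested by the heuristic of \cite{Chitsaz13}. It says that some $\h$ makes every observed feature vector the unique optimal one.

\begin{problem}[Maximal Compatible Subset (MCS) \cite{Chitsaz13}]
The input is a collection $A$ of $n$ polytopes in $\R^k$, each given as the convex hull of a list of integer points and each having $0$ on its boundary. Find a compatible subcollection of largest cardinality.
\end{problem}

We denote that cardinality by $\opt(A)$ and the length of the input by $N$. An algorithm has \emph{ratio} $\varrho$ if it returns a compatible subcollection of size at least $\opt(A)/\varrho$.

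\subsection{From linear systems to polytopes}\label{sec:systems}
A \emph{system} is a finite set of weak linear inequalities with integer coefficients in an unknown $u\in[0,1]^d$; an equation counts as two inequalities. Its \emph{height} is the largest absolute value of a coefficient or constant term. The \emph{depth} of a family of systems is the largest number of them with a common solution in the cube. For example, given a graph, associate with each vertex $i$ the system $u_i=1$, $u_j=0$ for all neighbors $j$ of $i$. The depth is the independence number.

The next lemma converts systems into cones. It also reduces the coefficients, which will be written in unary in Section \ref{sec:results}, and removes the need for ties.

\begin{lemma}\label{lem:normal}
Suppose we are given $n$ systems in $d$ unknowns, of height at most $Q^\lambda$, where $Q\geq2$ and $\lambda\geq1$ are integers. In time polynomial in their size, $\lambda$, and $\log Q$, we can compute cones $C_1,\ldots,C_n\subseteq\R^k$ with $k=O(d\lambda)$ and the following properties.
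\begin{enumerate}
\item Each cone is described by homogeneous integer inequalities in $(w_0,\ldots,w_{k-1})$ of height at most $kQ$, which include $0\leq w_i\leq w_0$ for $1\leq i<k$.
\item Let $J$ be a nonempty set of indices. If the systems in $J$ have a common solution, then $\bigcap_{j\in J}C_j$ has nonempty interior. Otherwise this intersection is $\{0\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $u_0=1$ and write each inequality as $\sum_{i=0}^d a_iu_i\geq0$. Introduce unknowns $u_{i,e}\in[0,1]$, standing for $u_i/Q^e$, for $0\leq i\leq d$ and $0\leq e\leq\lambda$. Add to every system the equations $u_{0,0}=1$ and $Qu_{i,e+1}=u_{i,e}$. Divide each original inequality by $Q^\lambda$ and expand $|a_i|$ in base $Q$. This gives equivalent systems of height at most $Q$ in $m=(d+1)(\lambda+1)$ unknowns. Write their inequalities as $g(u)\geq0$.

Suppose the systems in $J$ have no common solution. The least $\eta\geq 0$ for which their inequalities $g(u)+\eta\geq0$ have a solution in the cube is then positive. It is attained at a vertex of a polyhedron in $\R^{m+1}$, so Cramer's rule gives $\eta\geq\Gamma^{-(m+1)}$, where $\Gamma=(m+1)Q$.

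Add unknowns $\eta_1,\ldots,\eta_{m+2}\in[0,1]$ with $\Gamma\eta_1\leq1$ and $\Gamma\eta_{e+1}\leq\eta_e$, and replace every $g(u)\geq0$ by $g(u)+\eta_{m+2}\geq0$. By the preceding bound, unsolvable subfamilies remain unsolvable. For a solvable subfamily, put $\eta_e=(2\Gamma)^{-e}$ and move a solution $u$ slightly toward the center of the cube. All inequalities, including those of the cube, become strict. Finally, homogenize all the inequalities with a new coordinate $w_0$. This gives $k=2m+3$, and $w_0=0$ forces $w=0$.
\end{proof}

Discard the cones equal to $\{0\}$, which are recognized by linear programming. For each remaining cone, write its inequalities as $\langle v,w\rangle\geq0$, and let $\cP_j$ be the convex hull of these vectors $v$ and the origin. Then $H(\cP_j)=C_j$, so we obtain an instance of MCS with at most $n$ polytopes whose optimum is the depth of the family. Moreover, an interior point $\h$ of $\bigcap_{j\in J}C_j$ satisfies $\langle v,\h\rangle>0$ for every nonzero $v\in\conv\bigcup_{j\in J}\cP_j$. Thus, in this instance, every nonempty compatible subcollection is strictly compatible.

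\subsection{Inapproximability in arbitrary dimension}

\begin{theorem}\label{thm:poly}
Let $\beta>1$ and $3/(2\beta+1)<\alpha<1$. If MCS has a polynomial-time algorithm, possibly randomized with bounded error, of ratio $O(n/(\log n)^\beta)$, then \textsc{3-Sat} with $r$ variables can be decided with bounded error in time $2^{O(r^\alpha)}$. In particular, the randomized Satisfiability Hypothesis excludes such an algorithm for every $\beta>1$.
\end{theorem}

All our systems contain the Sherali--Adams relaxation \cite{Sherali90} of the formula. Each of them also confines every conditional mean of the assignment to one random thin slab. A satisfying assignment has only one conditional mean. For an unsatisfiable formula, we show that the conditional means are spread in so many directions that few slabs can contain them all. Sampling tests and taking a union bound over possible proofs follows Zuckerman's treatment of \textsc{Clique} \cite{Zuckerman96}.

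\begin{proof}
Let $\Phi$ be a 3-CNF formula with $r$ variables taking values $\pm1$, and assume $r$ is large. Fix $\gamma$ with $3/(2\beta+1)<\gamma<\alpha$, and put
\begin{gather*}
\Delta=\lceil r^\gamma\rceil,\qquad \theta=\lfloor\sqrt\Delta/10\rfloor,\qquad \rho=\sqrt\Delta/4,\\
\ell=2\lfloor\Delta/(20\ln r)\rfloor,\qquad n=2^{\ell/2},\qquad t=\lceil4r\log(2r^2+1)\rceil.
\end{gather*}

\emph{Construction.} There is an unknown $u_\sigma\in[0,1]$ for every partial assignment $\sigma$ to at most $\Delta+2$ variables. Let $|\sigma|$ be the number of assigned variables, and let $\sigma i^+$ and $\sigma i^-$ be the two extensions of $\sigma$ to an unassigned variable $i$. Every system contains
\begin{equation}\label{equ:sa}
u_\emptyset=1,\qquad u_\sigma=u_{\sigma i^+}+u_{\sigma i^-}\ \ (|\sigma|\leq\Delta+1),\qquad u_\sigma=0\ \text{ if $\sigma$ falsifies a clause}.
\end{equation}
For $|\sigma|\leq\Delta$, let $b_\sigma\in\R^r$ have $i$th coordinate $\sigma_iu_\sigma$ if $i$ is assigned and $u_{\sigma i^+}-u_{\sigma i^-}$ otherwise. Take independent standard Gaussian vectors $g_1,\ldots,g_n\in\R^r$, and round $rg_j$ coordinatewise to the nearest integer vector $a_j$. The $j$th system consists of (\ref{equ:sa}) and
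\begin{equation}\label{equ:slab}
|\langle a_j,b_\sigma\rangle|\leq r\theta\,u_\sigma\qquad\text{for all $\sigma$ with }|\sigma|=\Delta.
\end{equation}
With probability $1-o(1)$, we have $\|g_j\|_\infty\leq r$ for all $j$. We add the failure of this event to the error probability. The reduction needs only the vectors $a_j$, whose joint distribution can be sampled within statistical distance $o(1)$ in time polynomial in $n$ and $r$. The systems have height at most $2r^3$ and total size $2^{O(\Delta\log r)}$. Note that
\begin{equation}\label{equ:round}
|\langle a_j,v\rangle/r-\langle g_j,v\rangle|\leq1/2\qquad\text{for all }v\in[-1,1]^r.
\end{equation}

\emph{Satisfiable formulas.} Fix a satisfying assignment $v$. Let $u_\sigma$ be $1$ if $\sigma$ agrees with $v$ and $0$ otherwise. Then (\ref{equ:sa}) holds and $b_\sigma=u_\sigma v$. By (\ref{equ:round}), the $j$th system holds whenever $|\langle g_j,v\rangle|\leq\theta-1/2$. Since $\langle g_j,v\rangle$ has variance $r$, these independent events have probability $\Omega(\sqrt{\Delta/r})$. By the Chernoff bound, the depth is $\Omega(n\sqrt{\Delta/r})$ with probability $1-o(1)$.

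\emph{Unsatisfiable formulas.} We show that the depth is less than $t$ with probability $1-o(1)$. Let $\mathcal{G}=r^{-2}\mathbb{Z}^r\cap[-1,1]^r$. Call $(z_1,\ldots,z_\ell)\in\mathcal{G}^\ell$ \emph{spread} if every $z_i$ has distance at least $\rho$ from the linear span of its predecessors. Say that $g_j$ \emph{accepts} the tuple if $|\langle g_j,z_i\rangle|\leq\rho/2$ for all $i$.

For a spread tuple, the conditional distribution of $\langle g_j,z_i\rangle$ given the preceding inner products is Gaussian with standard deviation at least $\rho$. It gives mass at most $1/\sqrt{2\pi}<1/2$ to any interval of length $\rho$. Hence $g_j$ accepts with probability at most $2^{-\ell}$. The probability that some spread tuple is accepted by $t$ of the vectors $g_j$ is therefore at most
\begin{equation}
(2r^2+1)^{r\ell}\,n^t\,2^{-\ell t}=2^{\ell(r\log(2r^2+1)-t/2)}=o(1).
\end{equation}
It remains to find, for every solution $u$ of (\ref{equ:sa}), a spread tuple that is accepted by all $g_j$ for which $u$ satisfies (\ref{equ:slab}).

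For $u_\sigma>0$, put $v_\sigma=b_\sigma/u_\sigma\in[-1,1]^r$. We claim that $v_\sigma\notin\{\pm1\}^r$ if $|\sigma|<\Delta$. Otherwise, every extension of $\sigma$ by one variable that disagrees with $v_\sigma$ has value $0$ under $u$, and so do its further extensions. By (\ref{equ:sa}), every extension $\tau$ agreeing with $v_\sigma$ then has $u_\tau=u_\sigma>0$. But $v_\sigma$ falsifies a clause, and extending $\sigma$ to the variables of that clause contradicts (\ref{equ:sa}).

Consequently, if $|\sigma|<\Delta$ and $u_\sigma>0$, some unassigned $i$ has $u_{\sigma i^+}>0$ and $u_{\sigma i^-}>0$. Branching on such variables gives a complete binary tree of depth $\Delta$ with $u_\sigma>0$ at every leaf. For a leaf $\sigma$, let $z_\sigma$ be a point of $\mathcal{G}$ nearest to $v_\sigma$. It agrees with $\sigma$ on the assigned coordinates. If $u$ satisfies (\ref{equ:slab}) for $j$, then
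\begin{equation}
|\langle g_j,z_\sigma\rangle|\leq\theta+\frac12+\frac{\|g_j\|_1}{2r^2}\leq\theta+1\leq\frac\rho2.
\end{equation}
So it suffices to find a spread tuple among the points $z_\sigma$.

Consider a ball of radius $2\rho=\sqrt\Delta/2$, and let $\xi\in\{\pm1\}^r$ be the sign vector of its center, with zero counted as positive. If $z_\sigma$ lies in the ball, then $\sigma$ disagrees with $\xi$ on at most $\Delta/4$ variables, because each disagreement contributes at least $1$ to the squared distance. Along a uniformly random branch of the tree, the number of disagreements is binomial with parameters $\Delta$ and $1/2$. By Hoeffding's inequality, the ball contains $z_\sigma$ for at most an $e^{-\Delta/8}$ fraction of the leaves. At least $e^{\Delta/8}$ such balls are thus needed to cover the points $z_\sigma$.

Now select points $z_\sigma$ greedily, each at distance at least $\rho$ from the span of those already selected. If the process stops before $\ell$ steps, all the points are within $\rho$ of a subspace of dimension less than $\ell$. Their projections on that subspace have norm at most $\sqrt r$. By the usual volume bound, the projections are covered by
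\begin{equation}
(1+2\sqrt r/\rho)^\ell\leq r^\ell\leq e^{\Delta/10}
\end{equation}
balls of radius $\rho$. Doubling the radii covers the points $z_\sigma$, a contradiction. Hence a spread tuple exists.

\emph{Conclusion.} Apply Lemma \ref{lem:normal} with $Q=2r^3$ and $\lambda=1$, and run the assumed algorithm on the resulting instance, which has at most $n$ polytopes. If $\Phi$ is satisfiable, it returns a compatible subcollection of size
\begin{equation}
\Omega\left((\log n)^\beta\sqrt{\Delta/r}\right)=\Omega\left(r^{\gamma(\beta+1/2)-1/2}/(\log r)^\beta\right).
\end{equation}
This exceeds $t=O(r\log r)$, since $\gamma(\beta+1/2)>3/2$. If $\Phi$ is unsatisfiable, no compatible subcollection has size $t$. We have thus decided $\Phi$ with bounded error in time $2^{O(\Delta\log r)}\leq2^{O(r^\alpha)}$.
\end{proof}

\subsection{Inapproximability with the dimension as a parameter}

\begin{theorem}\label{thm:fpt}
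There is an absolute constant $c>0$ such that, unless $\mathrm{FPT}=\mathrm{W}[1]$, MCS has no algorithm of ratio $n^{1-1/k^c}$ and running time $f(k)N^{O(1)}$, for any computable $f$. The same holds for ratio $n^{1-\varepsilon}$, for every fixed $\varepsilon>0$.
\end{theorem}

As in the reduction of Feige et al.\ \cite{FGLSS96}, we create one system for each test and each possible answer. A point that satisfies many systems will determine a matrix of small rank, from which we recover a clique. Decoding low-rank moment matrices is also the method of Guruswami, Ren, and Tang \cite{GRT26}, who obtain rank gap $\kappa$ for $r$ variables in dimension $r^{O(\log\kappa)}$, using equations over fields of characteristic two. We need dimension polynomial in both $r$ and $\kappa$, and obtain it with real inequalities and hashes of prefixes. The passage from short, locally consistent lists to a global solution is in the spirit of \cite{GRS24}.

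The tests come from the subspace evasive sets of Dvir and Lovett.

\begin{lemma}[from \cite{Dvir12}]\label{lem:evasive}
There is a computable function $p_0(m)>m$ with the following property. For $1\leq\kappa<m$ and a prime $p\geq p_0(m)$, we can list in time $p^{\kappa+O(1)}$ a set $\mathcal{A}\subseteq[p]^m$ of size $p^\kappa$ such that any $p+1$ of its members span a real subspace of dimension at least $m-\kappa+1$.
\end{lemma}
\begin{proof}
Let $d_1>\cdots>d_m\geq1$ be integers. Theorem 2.4 of \cite{Dvir12}, applied to a Vandermonde matrix, states that the equations
\begin{equation}
\sum_{j=1}^m j^{\,i}a_j^{d_j}=0,\qquad i=1,\ldots,m-\kappa,
\end{equation}
have at most $d_1^{m-\kappa}$ solutions in any affine subspace of $\mathbb{F}_p^m$ of dimension $m-\kappa$. Take as exponents the first $m$ primes that do not divide $p-1$, and let $\mathcal{A}$ be the solution set. Each map $a\mapsto a^{d_j}$ is a bijection of $\mathbb{F}_p$. Hence every choice of the last $\kappa$ coordinates extends to a unique solution, found by linear algebra and inversion of these maps. Since $d_1=O((m+\log p)^2)$, we have $d_1^m\leq p$ for $p\geq p_0(m)$ with a suitable computable $p_0$. Finally, the real rank of a set of integer vectors is at least its rank modulo $p$.
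\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fpt}]
We are given a graph with $q\geq2$ vertices and a clique size $\kappa$. By adding universal vertices, we may assume that $\kappa$ exceeds any fixed constant. Let $b=\lceil q^{1/\kappa}\rceil$, and name the vertices by distinct strings in $[b]^\kappa$. Call a quantity \emph{moderate} if it is at most $f(\kappa)b^{O(\kappa)}$ for a computable $f$. As $b^\kappa\leq2^\kappa q$, moderate time is fixed-parameter time.

Put $r=\kappa^2$, and regard $z\in[b]^r$ as $\kappa$ blocks of length $\kappa$. A \emph{forbidden pattern} is a pair $(I,\pi)$, where $I$ is the union of two distinct blocks and $\pi\in[b]^I$ does not name two adjacent vertices. Then $z$ encodes a clique iff it contains no forbidden pattern.

\emph{Views.} Let $R=\kappa^6+1$ and $B=rR^rb$. For $1\leq\alpha\leq R$ and $0\leq j\leq r$, define the hash
\begin{equation}
\varphi_\alpha(z_1,\ldots,z_j)=\sum_{i=1}^j\alpha^iz_i\in[B].
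\end{equation}
Two different strings of the same length have equal hashes for at most $r$ values of $\alpha$. Introduce formal indeterminates $Z_i$ and $W_{j,\alpha}$, with intended values $z_i$ and $\varphi_\alpha(z_1,\ldots,z_j)$. The intended values satisfy
\begin{equation}\label{equ:relations}
Z_i<b,\qquad W_{0,\alpha}=0,\qquad W_{j,\alpha}=W_{j-1,\alpha}+\alpha^jZ_j\quad(j\geq1).
\end{equation}
A \emph{view} is a nonempty set $T$ of at most five indeterminates. Let $\Omega_T\subseteq[B]^T$ consist of the assignments satisfying all relations in (\ref{equ:relations}) that involve only members of $T$. Enumerate $T$ as $X_1,X_2,\ldots$ and let $t_T=\sum_iB^{i-1}X_i$. This linear form maps $\Omega_T$ injectively into $[B^5]$.

\emph{Construction.} The first group of unknowns has one unknown $L(g)$ for each monomial $g$ of degree at most $2\kappa$ in at most five indeterminates. We extend $L$ linearly to the span of these monomials. The second group forms a matrix $M$, with rows indexed by $(T,e,i)$ and columns by $(T,e)$, where $T$ is a view and $0\leq e,i\leq\kappa$. Let $m$ be the number of rows. Both $m$ and the number of unknowns are $\kappa^{O(1)}$.

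Choose a prime $p$ between $\max\{B^5,p_0(m)\}$ and twice that number. All unknowns range over $[0,p^{2\kappa}]$, which we rescale to $[0,1]$ at the end. Every system contains the following constraints.
\begin{enumerate}
\item[(C1)] $L(1)=1$. For each view $T$ and each monomial $g$ in $T$ of degree at most $2\kappa$,
\[
\left(L(t_T),\ldots,L(t_T^{2\kappa}),L(g)\right)\in\conv\left\{\left(t_T(\omega),\ldots,t_T(\omega)^{2\kappa},g(\omega)\right)\ |\ \omega\in\Omega_T\right\}.
\]
\item[(C2)] For each view $T$ and $0\leq e,e'\leq\kappa$,
\[
\sum_{i=0}^\kappa p^iM_{(T,e,i),(T,e')}=L(t_T^{e+e'}).
\]
\item[(C3)] For each $\alpha$, each $Y\subseteq[B]$ with $|Y|<\kappa$, and each forbidden pattern $(I,\pi)$,
\[
L\Bigg(\prod_{y\in Y}(W_{r,\alpha}-y)^2\cdot\Big(\sum_{i\in I}(Z_i-\pi_i)^2-1\Big)\Bigg)\geq0.
\]
\end{enumerate}
The monomials in (C3) have degree at most $2\kappa$ and involve at most two indeterminates, so the left side is defined. Let $\nu$ be the row vector with entries $\nu_{(T,e)}=L(t_T^e)$, and take $\mathcal{A}$ from Lemma \ref{lem:evasive}. For $a\in\mathcal{A}$ and $\zeta\in[p^3]$, the system $(a,\zeta)$ consists of (C1)--(C3) and
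\begin{equation}\label{equ:test}
a^{\mathsf T}M=\zeta\,\nu.
\end{equation}

There are $n=p^{\kappa+3}$ systems, a moderate number since $p\leq f(\kappa)b^5$. Each polytope in (C1) is the hull of at most $p$ integer points in dimension $2\kappa+1$, with coordinates at most $p^{2\kappa}$. Its affine hull and facets are found by trying all sets of at most $2\kappa+2$ points. By Cramer's rule, they have integer descriptions of height $p^{\kappa^{O(1)}}$. There are at most $RB^\kappa\kappa^2b^{2\kappa}$ inequalities in (C3). Thus the systems are constructed in moderate time and have height $p^{\kappa^{O(1)}}$, also after rescaling.

\emph{Graphs with a clique.} Let $z$ encode a clique, and let $L$ be evaluation at the intended values. Let $\delta_{(T,e,i)}$ be the $i$th digit in base $p$ of the integer $L(t_T^e)<p^{\kappa+1}$, and let $M=\delta\nu$, with $\delta$ a column vector. The unknowns lie in the allowed range, and (C1)--(C3) hold. For each $a\in\mathcal{A}$, equation (\ref{equ:test}) holds with $\zeta=\langle a,\delta\rangle<mp^2<p^3$. The depth is therefore at least $p^\kappa$.

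\emph{From large depth to short lists.} Conversely, suppose $(L,M)$ satisfies more than $p$ systems. We show that the graph has a $\kappa$-clique. Since $L(1)=1$, we have $\nu\neq0$, so these systems have distinct vectors $a$. By Lemma \ref{lem:evasive}, the map $a\mapsto a^{\mathsf T}M$ sends a subspace of codimension at most $\kappa-1$ into a line. Hence $\rank M\leq\kappa$.

Fix a view $T$. By (C2), the matrix $(L(t_T^{e+e'}))_{0\leq e,e'\leq\kappa}$ has rank at most $\kappa$. A vector in its kernel gives a nonzero real polynomial $F$ of degree at most $\kappa$ with $L(F(t_T)^2)=0$. Consider any probability distribution on $\Omega_T$ under which $t_T^e$ has expectation $L(t_T^e)$ for all $e\leq2\kappa$. It is supported on the at most $\kappa$ points where $F(t_T)$ vanishes. Its weights on these points are determined by a Vandermonde system, so there is at most one such distribution. By (C1), there is exactly one, say $\mu_T$, and
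\begin{equation}\label{equ:local}
L(g)=\mathbb{E}_{\mu_T}[g]\qquad\text{for every polynomial $g$ in $T$ of degree at most $2\kappa$.}
\end{equation}
For a view $U\subseteq T$, equation (\ref{equ:local}) and uniqueness show that $\mu_U$ is the marginal of $\mu_T$. Let $S(T)$ be the support of $\mu_T$. Then $1\leq|S(T)|\leq\kappa$, and $S(U)$ is the projection of $S(T)$. Below we list the members of a view in order and allow repetitions.

\emph{Gluing the lists.} We claim that for $0\leq j\leq r$ there are sets $P_j\subseteq[b]^j$ and $G_j\subseteq\{1,\ldots,R\}$, with $1\leq|P_j|\leq\kappa$ and $|G_j|\geq R-j\kappa^2r>0$, such that for all $\alpha,\beta\in G_j$ and $1\leq i\leq j$, the hash $\varphi_\alpha$ is injective on $P_j$ and
\begin{align}
S(W_{j,\alpha},W_{j,\beta})&=\{(\varphi_\alpha(z),\varphi_\beta(z))\ |\ z\in P_j\},\label{equ:glue1}\\
S(W_{j,\alpha},Z_i)&=\{(\varphi_\alpha(z),z_i)\ |\ z\in P_j\}.\label{equ:glue2}
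\end{align}
For $j=0$, take the empty string and all values of $\alpha$. Assume the claim for some $j<r$. For $\alpha\in G_j$, let
\begin{equation}
P^\alpha=\{(z,d)\ |\ z\in P_j,\ (\varphi_\alpha(z),d)\in S(W_{j,\alpha},Z_{j+1})\}\subseteq[b]^{j+1}.
\end{equation}
This set is in bijection with $S(W_{j,\alpha},Z_{j+1})$, so it has between $1$ and $\kappa$ members. By (\ref{equ:glue1}), the first two entries of a member of $S(W_{j,\alpha},W_{j,\beta},Z_{j+1})$ are hashes of one string $z\in P_j$, and either entry determines $z$. Hence
\begin{equation}
S(W_{j,\alpha},W_{j,\beta},Z_{j+1})=\{(\varphi_\alpha(z),\varphi_\beta(z),d)\ |\ (z,d)\in P^\alpha\},
\end{equation}
and by symmetry $P^\alpha=P^\beta$. Call this common set $P_{j+1}$. In the same way, (\ref{equ:glue2}) gives
\begin{equation}
S(W_{j,\alpha},Z_i,Z_{j+1})=\{(\varphi_\alpha(z),z_i,d)\ |\ (z,d)\in P_{j+1}\}\qquad(i\leq j).
\end{equation}
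Adjoin $W_{j+1,\alpha}$ and $W_{j+1,\beta}$ to the first of these views. Adjoin $W_{j+1,\alpha}$ to the second, and also to the view $\{W_{j,\alpha},Z_{j+1}\}$. The enlarged views have at most five members, and the new values are forced by (\ref{equ:relations}). Projecting their supports proves (\ref{equ:glue1}) and (\ref{equ:glue2}) for $j+1$. To obtain $G_{j+1}$, delete from $G_j$ the at most $\kappa^2r$ values of $\alpha$ for which two members of $P_{j+1}$ have the same hash. This proves the claim.

\emph{Recovering the clique.} Choose $\alpha\in G_r$ and $z^*\in P_r$. Put $y^*=\varphi_\alpha(z^*)$ and $Y=\varphi_\alpha(P_r)\setminus\{y^*\}$. Let $\mu>0$ be the probability of $W_{r,\alpha}=y^*$, which is the same in all views containing $W_{r,\alpha}$. By (\ref{equ:glue2}) and injectivity, this event forces $Z_i=z_i^*$. Evaluating (C3) term by term with (\ref{equ:local}), we get
\begin{equation}
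\mu\prod_{y\in Y}(y^*-y)^2\cdot\Big(\sum_{i\in I}(z_i^*-\pi_i)^2-1\Big)\geq0
\end{equation}
for every forbidden pattern $(I,\pi)$. The factors before the last one are positive. So $z^*$ contains no forbidden pattern and encodes a clique.

\emph{Conclusion.} Apply Lemma \ref{lem:normal} with $Q=p$ and $\lambda=\kappa^{O(1)}$. In moderate time we obtain at most $n=p^{\kappa+3}$ polytopes in dimension $k\leq\kappa^C$, for an absolute constant $C$. The optimum is at least $p^\kappa$ if the graph has a $\kappa$-clique and at most $p$ otherwise. Any ratio smaller than
\begin{equation}
p^{\kappa-1}=n^{1-4/(\kappa+3)}
\end{equation}
distinguishes the two cases. With $c=1/(2C)$ and $\kappa\geq16$, we have $1/k^c\geq\kappa^{-1/2}>4/(\kappa+3)$. For the second assertion, take $\kappa\geq4/\varepsilon$.
\end{proof}

\subsection{Partition algorithm}
The matching upper bounds combine two known ideas: enumeration of the bases of a linear program, as in \cite{Chin18}, and partition of the input into groups that are solved exactly \cite{Halldorsson00}; see Algorithm \ref{alg:partition}.

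\begin{algorithm}[t!]
\begin{algorithmic}
\State {\bf Input:} a collection $A$ of $n$ polytopes in $\R^k$ and a number of groups $g$
\State {\bf Output:} a compatible subcollection $B\subseteq A$
\State
\State Split $A$ into $g$ groups of size at most $\lceil n/g\rceil$, and set $B\gets\emptyset$
\For{each set $S$ of at most $k-1$ polytopes from one group and each facet $F$ of $[-1,1]^k$}
  \State $K\gets F\cap\bigcap_{\cP\in S}H(\cP)$
  \If{$K\neq\emptyset$}
    \State $\h\gets$ the lexicographically least point of $K$ \Comment{$k$ linear programs}
    \State $B\gets$ the larger of $B$ and $\{\cP\in A\ |\ \h\in H(\cP)\}$
  \EndIf
\EndFor
\end{algorithmic}
\caption{Partition and Basis Enumeration}\label{alg:partition}
\end{algorithm}

\begin{theorem}\label{thm:alg}
MCS can be solved exactly in time $n^{k-1}N^{O(1)}$. It can be approximated with ratio $O(n/\log n)$ in time $N^{O(1)}$, and with ratio $\lceil n^{1-t/k}\rceil$ in time $n^tN^{O(1)}$ for every integer $t\geq1$. The hidden constants are absolute.
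\end{theorem}
\begin{proof}
Some group contains a compatible subcollection $B^*$ of size at least $\opt(A)/g$. The cones of $B^*$ have a common point on some facet $F$ of the cube; let $\h^*$ be the lexicographically least one. The convex sets $F\cap H(\cP)$, $\cP\in B^*$, and the convex set of points of $F$ that lexicographically precede $\h^*$ have empty intersection. By Helly's theorem in dimension $k-1$, at most $k$ of them already have empty intersection, and the last set must be among these. Thus $\h^*$ is the least point for a set $S\subseteq B^*$ of size at most $k-1$. The algorithm examines $\h^*$, so it has ratio $g$.

For $g=1$, there are at most $\sum_{i<k}n^i/i!\leq en^{k-1}$ sets $S$. For $g=\lceil n/\log n\rceil$, each group has at most $2n$ subsets. For $g=\lceil n^{1-t/k}\rceil$, each group has at most $2n^{t/k}$ members, and hence at most $\sum_{i<k}(2n^{t/k})^i/i!\leq e^2n^t$ eligible subsets.
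\end{proof}

For RNA data, the Newton polytopes need not be computed. A polynomial-time folding algorithm either confirms $\h\in H(\mathcal{N}_y(x))$ or returns a violated inequality. The linear programs can therefore be solved by the ellipsoid method \cite{GLS88}, and Theorem \ref{thm:alg} holds with the sequences and structures as input.

\section{Results}\label{sec:results}
We now transfer the lower bounds to base pair counting. The model with $k$ pair types has letters $\mathsf{a}_i$ and $\bar{\mathsf{a}}_i$ for $i\in[k]$, and $\mathsf{a}_i$ pairs only with $\bar{\mathsf{a}}_i$. A structure is a set of disjoint noncrossing pairs, and the $i$th feature counts the pairs of type $i$. For $k=2$ these are the A-U and C-G counts of \cite{Forouzmand13}.

\begin{theorem}\label{thm:rna}
Theorems \ref{thm:poly} and \ref{thm:fpt} hold when the input is a training set of $n$ sequence-structure pairs in the base pair counting model with $k$ pair types. They also hold, for either form of input, if compatibility is replaced by strict compatibility.
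\end{theorem}
\begin{proof}
Let $C$ be a cone from Lemma \ref{lem:normal}, with $m$ nontrivial inequalities. We construct $(x,y)$ such that
\begin{equation}\label{equ:realize}
H(\mathcal{N}_y(x))=-C.
\end{equation}
Put $w=-\h$. A pair of type $i$ has \emph{weight} $w_i$, and minimum energy means maximum weight. For a word $u$ of unbarred letters, let $w(u)$ be the sum of $w_i$ over its letters $\mathsf{a}_i$, and let $\bar u$ be its reverse complement.

After its negative terms are moved to the other side, the $j$th inequality of $C$ compares $w(u_j)$ and $w(v_j)$ for two words with no common letter, one of which may be empty. Name the words so that $u_j$ does not contain $\mathsf{a}_0$. The $j$th \emph{gadget} is $X_j=u_jv_j\bar u_j\bar v_j$. Let $\Lambda$ be the total length of the gadgets, put $T=2\Lambda+1$, and define
\begin{equation}
x=X_1\,\mathsf{a}_0^T\,X_2\,\mathsf{a}_0^T\cdots X_m\,\mathsf{a}_0^T\,\bar{\mathsf{a}}_0^{\,mT}.
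\end{equation}
Call the displayed runs $\mathsf{a}_0^T$ \emph{spacers} and the last run the \emph{tail}. The structure $y$ joins all spacer letters to the tail by nested pairs. In each gadget, it pairs the word on the greater side of the inequality with its reverse complement.

If $y$ has maximum weight, then switching to the other word in one gadget cannot increase the weight. So every inequality holds and $w\in C$.

Conversely, let $w\in C$. Then $0\leq w_i\leq w_0$ for all $i$, and $y$ has weight
\begin{equation}\label{equ:weight}
mTw_0+\sum_{j=1}^m\max\{w(u_j),w(v_j)\}.
\end{equation}
Take any structure, and charge the weight of each pair to its unbarred letter.

Suppose first that some pair joins two different gadgets. It encloses a whole spacer and no part of the tail, hence at most $\Lambda$ letters $\bar{\mathsf{a}}_0$. At least $T-\Lambda$ spacer letters are then unpaired. The total weight is at most $(mT-T+\Lambda)w_0+\Lambda w_0\leq mTw_0$.

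Suppose instead that no pair joins two gadgets. If a letter of $u_j$ is paired, its partner lies in $\bar u_j$, because that letter is not $\mathsf{a}_0$ and does not occur in $v_j$. The pair encloses all of $v_j$ and no complement of a letter of $v_j$, so $v_j$ is entirely unpaired. Thus the $j$th gadget is charged at most $\max\{w(u_j),w(v_j)\}$, and the spacers are charged at most $mTw_0$.

In both cases the weight is at most (\ref{equ:weight}), which proves (\ref{equ:realize}).

Replacing every nonzero cone $C_j$ by its sequence-structure pair preserves the compatible subcollections. By the second part of Lemma \ref{lem:normal} and the argument following it, all of them are strictly compatible. Finally, $|x|=O(m\Lambda)$ and $\Lambda\leq2mk^2Q$. Since $Q=2r^3$ in Theorem \ref{thm:poly} and $Q=p$ in Theorem \ref{thm:fpt}, both reductions keep their time bounds.
\end{proof}

The large alphabet can be exchanged for features that depend on sequence context. Give each $i\in[k]$ a distinct name of length $\lceil\log k\rceil$ over $\{\mathrm{A},\mathrm{U}\}$. Replace $\mathsf{a}_i$ by C followed by the name of $i$, and $\bar{\mathsf{a}}_i$ by G followed by the same name. Allow A-U, C-G, and G-U pairs, and let the $i$th feature count the C-G pairs in which both bases are followed by the name of $i$. The counted pairs of any structure form a structure of the original sequence, and every original structure arises in this way. The Newton polytope is unchanged, so Theorem \ref{thm:rna} also holds for this linear model with $k$ features on the four natural nucleotides.

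\section{Discussion}
We showed that splitting the training set into small groups and solving each of them exactly is nearly the best possible approximation for MCS. Under the randomized Satisfiability Hypothesis, the polynomial-time threshold is $n/(\log n)^{1+o(1)}$. Under $\mathrm{FPT}\neq\mathrm{W}[1]$, the threshold with the number of features as a parameter is $n^{1-1/k^{\Theta(1)}}$. In particular, the problem is polynomial for each constant dimension, but the degree of the polynomial must grow with the dimension even for ratio $n^{1-\varepsilon}$. Theorem \ref{thm:poly} retains much of its force under a weaker assumption: if \textsc{3-Sat} has no bounded-error algorithm with running time $2^{O(r^\alpha)}$ for some $\alpha>0$, then ratio $n/(\log n)^\beta$ is impossible for some constant $\beta$.

The constant $c$ in Theorem \ref{thm:fpt} is small and we have not optimized it. Whether every $c<1$ is admissible remains open. Our bounds concern the worst case over families of models with a growing number of features. They do not determine the cost of the problem for one fixed feature set, such as that of the Turner model, or for natural sequences.

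\end{document}
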